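\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Minimax Optimal Stochastic Augmented Lagrangian Method\\ For Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

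\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how accurately a neural augmented Lagrangian method can solve the linear program of a discounted Markov decision process from $N$ sampled transitions. For $K$ outer iterations, $T$ inner steps, width $m$ and an auxiliary penalty $\beta$, Li, Zhao, Chen and Wen bounded the squared proximal residual of the last multiplier by $O(KT^{-1/2}+Km^{-1/8}+K\beta^{-1}+K^{-1})$. They use exact gradients and assume that the solution of every subproblem is realizable. For a variant that uses one transition per step, we prove the dimension-free bound $O(N^{-1/2}+K^{-2}+T^{-1/2}+m^{-1/6})$ and need realizability only at the last iterate. If the states are $d$-dimensional and the solution lies in a ball of the neural tangent kernel space, the first term improves to $N^{-(d+1)/(2d+1)}$. Both rates in $N$ are shown to be minimax optimal. The faster rate comes from the fact that the kernel space is closed under multiplication, which takes the place of Bellman completeness.
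\end{abstract}

\section{Introduction}
Reinforcement learning (RL) in large environments relies on neural networks and on replay buffers of previously observed transitions. The linear programming (LP) formulation of a Markov decision process (MDP) \cite{puterman} fits this setting, since its Lagrangian is an expectation over off-policy transitions and its multiplier encodes a policy. The augmented Lagrangian method (ALM) is a natural solver. However, its quadratic term squares a conditional expectation, and a single next state gives no unbiased estimate of such a square. This is the double-sampling obstacle.

Li, Zhao, Chen and Wen \cite{li} avoid the obstacle by letting the multiplier network track the conditional expectation. Their main result \cite[Theorem 5.8]{li} concerns two-layer ReLU networks of width $m$ in the neural tangent kernel (NTK) regime. Let $\cT_\mu$ be the exact multiplier update and let $w$ be the sampling distribution. For a fixed radius of the parameter set, $K$ outer iterations with $T$ inner steps each give
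\begin{equation}\label{eq:old}
\E\|x_{\theta^K}-\cT_\mu x_{\theta^K}\|_w^2=O\big(KT^{-1/2}+Km^{-1/8}+K\beta^{-1}+K^{-1}\big),
\end{equation}
where $\beta$ is a second penalty parameter. The gradients in that theorem are exact, so it gives no sample complexity. It assumes that the solutions of all subproblems belong to the linearized network classes. It also imposes an anti-concentration condition on $w$, which a finitely supported distribution cannot satisfy.

Later work has mostly treated the statistical and the algorithmic questions separately. Zhan et al.\ \cite{zhan} study a regularized LP, which for a quadratic regularizer is one ALM subproblem with some penalty $\sigma$. For finite classes that contain its solution, they estimate the multiplier with squared error $O((\sigma^2/N)^{1/2})$. Root-$N$ policy guarantees are obtained in \cite{ozdaglar,rashidinejad} under completeness-type or gap conditions. For a fixed target policy, fast rates for the occupancy ratio are proved under completeness in \cite{uehara}, and van der Laan and Kallus \cite{fore,fqe} remove completeness by using fitted iterations. These results assume that an empirical optimization problem is solved. On the algorithmic side, Lu et al.\ \cite{lu} prove last-iterate convergence of ALM for constrained MDPs, where the multiplier is a finite vector. Park et al.\ \cite{park} apply ALM to a lifted Bellman LP and characterize its fixed points. We are not aware of an improvement of \eqref{eq:old}, or of a sharp sample complexity for its residual.

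In this work, we analyze sampling, optimization and finite width together. The contributions are the following.
\begin{itemize}
\item We replace \eqref{eq:old} by $O(N^{-1/2}+K^{-2}+T^{-1/2}+m^{-1/6})$ for a method that uses one transition per step (Theorem \ref{thm:main}(i)). The inner errors are not multiplied by $K$, the parameter $\beta$ and the anti-concentration condition disappear, and realizability is needed only at the last iterate. A squared residual $\delta$ costs $O(\delta^{-5})$ exact gradients and width $O(\delta^{-16})$ according to \eqref{eq:old}. With a suitable penalty and initialization scale, we need $O(\delta^{-2})$ stochastic gradients and width $O(\delta^{-2}\log(1/\delta))$.
\item For $d$-dimensional states, we improve the sampling term to $N^{-(d+1)/(2d+1)}$ (Theorem \ref{thm:main}(ii)). If only the regularized solution is realizable, we obtain $(\sigma^2/N)^{(d+1)/(2d+1)}$ in the kernel space, whereas the argument of \cite{zhan} stops at the exponent $1/2$ (Theorem \ref{thm:one}). The new step is to test the saddle point inequality with the \emph{product} of the exact multiplier and the value error.
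\item We show that no estimator improves either rate in $N$, and that $\delta^{-2}$ stochastic gradients are necessary for a dimension-free guarantee (Theorem \ref{thm:lower}).
\end{itemize}
The LP and the residual are those of \cite{li}, but the iteration is not their quadratic penalty scheme. It is a projected and averaged form of their stochastic iteration \cite[Section 3.2]{li} with an explicit slack variable. Our networks also have a bias, one output per action and a symmetric initialization.

The rest of the paper has four parts. Section \ref{sec:pre} recalls the LP and the exact method. Section \ref{sec:alg} describes the networks and the algorithm. The upper and lower bounds are proved in section \ref{sec:theory}, and section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}
Let $(\cS,\cA,P,r,\rho_0,\gamma)$ be an MDP with finite state and action spaces, $|r|\le1$ and $\gamma\in(0,1)$. The states are points of the closed unit ball $\mathbb B\subset\mathbb R^d$. Let $w$ be a positive distribution on $\cS\times\cA$, and write $\ip{\cdot}{\cdot}$, $\|\cdot\|_w$ and $\dist$ for the inner product, norm and distance of $L^2(w)$. We put $[z]_\pm=\max\{\pm z,0\}$.

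\subsection{LP Formulation}
Let $AV(s,a)=\gamma\E_{s'|s,a}[V(s')]-V(s)$ and $\rho_0(V)=\sum_s\rho_0(s)V(s)$. The primal LP minimizes $\rho_0(V)$ subject to $r+AV+h=0$ and $h\ge0$. Its weighted dual is
\begin{equation}\label{eq:dual}
\max_{x\in\Omega}\ \ip rx,\qquad \Omega=\{x\ge0:\ \rho_0(V)+\ip{x}{AV}=0\ \text{ for all }V\}.
\end{equation}
Define the policy $\pi_x(a|s)\propto w(s,a)[x(s,a)]_+$, chosen arbitrarily where all weights vanish. For $x\in\Omega$, the measure $wx$ is the discounted occupancy measure of $\pi_x$, and the expected discounted return is $\eta(\pi_x)=\ip rx$ \cite{puterman}.

\subsection{The Exact ALM}
Given a center $y$ and a penalty $\lambda>0$, one step of ALM minimizes $\rho_0(V)+\frac1{2\lambda}\|y+\lambda(r+AV+h)\|_w^2$ over $V$ and $h\ge0$. The optimality conditions and the new multiplier $\tilde x$ are given by
\begin{equation}\label{eq:kkt}
\tilde x=y+\lambda(r+A\tilde V+\tilde h)\in\Omega,\qquad \tilde h\ge0,\qquad \tilde x\tilde h=0 .
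\end{equation}
If \eqref{eq:kkt} holds for some $\tilde h$, we say that $(\tilde V,\tilde x)$ \emph{solves the subproblem} $(y,\lambda)$. For $x\in\Omega$, we then have
\begin{equation}\label{eq:proj}
\ip{y+\lambda r-\tilde x}{x-\tilde x}=-\lambda\ip{\tilde h}{x}\le0 .
\end{equation}
Hence $\tilde x=\cT_\lambda y:=\Pi_\Omega(y+\lambda r)$, which is the proximal point step for \eqref{eq:dual} \cite{rockafellar}. As in \cite{li}, we fix $\mu>0$ and measure accuracy by
\[
\Res(x)=\|x-\cT_\mu x\|_w .
\]
It vanishes exactly at the solutions of \eqref{eq:dual}. Since $\cT_\mu$ is firmly nonexpansive, both $\cT_\mu$ and $\Res$ are $1$-Lipschitz.

\section{A Stochastic Parameterized ALM}\label{sec:alg}
\subsection{Parameterization}
Let $\bar s=(s,1)/\sqrt2$ and let $m$ be even. For $i\le m/2$, draw $\omega_i\sim\mathcal N(0,I_{d+1})$ independently, and set $\omega_{i+m/2}=\omega_i$, $c_i=1$, $c_{i+m/2}=-1$. For an initialization scale $\kappa>0$, define
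\[
f_\vartheta(s)=\frac1{\sqrt m}\sum_{i=1}^mc_i\big[(\kappa\omega_i+\vartheta_i)^T\bar s\big]_+,\qquad f^0_\vartheta(s)=\nabla f_0(s)^T\vartheta .
\]
Gradients are taken in $\vartheta$, and the derivative of $[z]_+$ is $1_{\{z>0\}}$. Then $f_0=0$ and $\|\nabla f_\vartheta(s)\|\le1$. The value and multiplier networks are $V_\phi=f_\phi$ and $x_\theta(\cdot,a)=f_{\theta_a}$, with parameters in
\[
\Xi=\{\zeta=(\phi,\theta):\ \|\phi\|\le R_V,\ \|\theta\|\le R_x\},\qquad R=\max\{1,R_V,R_x\}.
\]
Replacing $f$ by $f^0$ gives $V^0_\phi$ and $x^0_\theta$. As $\zeta$ ranges over $\Xi$, they form the linearized classes $\cF^V$ and $\cF^x$.

The NTK space $\cH$ consists of the functions
\begin{equation}\label{eq:H}
f(s)=\E_\omega\big[v(\omega)^T\bar s\,1_{\{\omega^T\bar s>0\}}\big],\qquad s\in\mathbb B,\quad\omega\sim\mathcal N(0,I_{d+1}),
\end{equation}
where $\|f\|_\cH^2$ is the least possible value of $\E\|v(\omega)\|^2$. For multipliers, let $\|x\|_\cH^2=\sum_a\|x(\cdot,a)\|^2_\cH$. The balls of radii $R_V$ and $R_x$, restricted to the states in $\cS$, are denoted by $\cB^V$ and $\cB^x$. The networks and all members of these four classes are bounded by $R$ in absolute value.

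\subsection{Stochastic Optimization}
The replay buffer $\mathcal D$ contains $N$ independent tuples $(s_0,s,a,s')$ with $s_0\sim\rho_0$, $(s,a)\sim w$ and $s'\sim P(\cdot|s,a)$, together with their rewards. It is independent of the initialization. We write $\PP$ for the expectation over one tuple and $\PP_N$ for the average over $\mathcal D$. Functions without displayed arguments are evaluated at $s$ or $(s,a)$. Let
\begin{equation}\label{eq:ell}
DV=\gamma V(s')-V(s),\qquad \ell(V,x)=V(s_0)+x\,(r+DV)-\bar h\,[x]_-,\qquad \bar h=1+2R+3R/\mu .
\end{equation}
The last term of $\ell$ is the minimum of $xh$ over $0\le h\le\bar h$, so no slack network is needed.

Fix a penalty $\sigma\ge\mu$. Given a tuple and a target multiplier $y$, we compute
\begin{equation}\label{eq:grad}
\begin{split}
h&=\bar h\,1_{\{x_\theta<0\}},\qquad z=y+\sigma(h+r+DV_\phi),\\
G&=\Big(\nabla V_\phi(s_0)+x_\theta\big(\gamma\nabla V_\phi(s')-\nabla V_\phi(s)\big),\ \ \sigma^{-1}(x_\theta-z)\nabla x_\theta\Big).
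\end{split}
\end{equation}
The method is summarized in Algorithm \ref{alg}.

\begin{algorithm}[h]
\caption{A Stochastic Parameterized ALM}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\zeta^0=(\phi^0,\theta^0)=0$.
\FOR{$k=1,\dots,K$}
\STATE set $y=x_{\theta^{k-1}}$ and $\zeta_1=\zeta^{k-1}$;
\FOR{$t=1,\dots,T$}
\STATE draw one tuple uniformly from $\mathcal D$ and compute $G_t$ by \eqref{eq:grad} at $\zeta_t=(\phi_t,\theta_t)$;
\STATE set $\zeta_{t+1}=\Pi_\Xi(\zeta_t-T^{-1/2}G_t)$;
\ENDFOR
\STATE set $\zeta^k=(\phi^k,\theta^k)=\frac1T\sum_{t=1}^T\zeta_t$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
In this section, $O(\cdot)$ hides only a dependence on $\mu$. The positive constants $c$ and $C$ may also depend on $d$, $|\cA|$, $\gamma$ and $R$. None of them depends on $|\cS|$, $w$, $N$, $K$, $T$, $m$, $\kappa$ or $\sigma$.

\subsection{General convergence}
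We begin with two lemmas that do not involve networks. The first shows that errors in a proximal point inequality do not accumulate in the length of the last step. The order $K^{-2}$ is classical for exact steps \cite{guler}, and the use of earlier iterates as comparison points is borrowed from \cite{shamir}.

\begin{lemma}\label{lem:outer}
Let $F$ be a random, uniformly bounded function, and let $x^0,\dots,x^K$ be random, uniformly bounded multipliers with $\PP_N(x^K-x^0)^2\le R^2$. Suppose that
\begin{equation}\label{eq:ppa}
F(x)-F(x^k)\le\sigma^{-1}\PP_N[(x^k-x^{k-1})(x-x^k)]+\epsilon_k
\end{equation}
for $1\le k\le K$ and $x\in\{x^0,\dots,x^K\}$, where $\epsilon_k\ge0$ and $\E\epsilon_k\le\epsilon$. Then
\[
\E\,\PP_N(x^K-x^{K-1})^2\le 3R^2K^{-2}+5\sigma\epsilon .
\]
\end{lemma}
\begin{proof}
The case $K=1$ is immediate, so let $K\ge2$ and put $\Delta_i=\E[F(x^K)-F(x^{K-i})]$. We have $2(x^k-x^{k-1})(x-x^k)\le(x-x^{k-1})^2-(x-x^k)^2$. Summing \eqref{eq:ppa} over the last $n$ indices, with $x=x^K$ and with $x=x^{K-n}$, gives
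\begin{align}
\sum_{i=0}^{n-1}\Delta_i&\le\frac1{2\sigma}\E\,\PP_N(x^K-x^{K-n})^2+n\epsilon,\label{eq:sum1}\\
\sum_{i=0}^{n-1}(\Delta_i-\Delta_n)&\le-\frac1{2\sigma}\E\,\PP_N(x^K-x^{K-n})^2+n\epsilon.\notag
\end{align}
Let $S_n=\sum_{i=0}^{n-1}(\Delta_i-2\epsilon)$. The sum of the two inequalities is $2S_n\le n(S_{n+1}-S_n)$, so $S_n/(n(n+1))$ is nondecreasing. Moreover, $S_K\le R^2/(2\sigma)$ by \eqref{eq:sum1}. Therefore
\[
\Delta_1-4\epsilon=S_2\le\frac{6S_K}{K(K+1)}\le\frac{3R^2}{\sigma K^2}.
\]
Finally, \eqref{eq:ppa} with $k=K$ and $x=x^{K-1}$ yields $\E\,\PP_N(x^K-x^{K-1})^2\le\sigma(\Delta_1+\epsilon)$.
\end{proof}

The Lagrangian is linear in $V$. Testing it at the exact multiplier therefore gives no control of the value error, although this error enters the sampling noise. The next lemma recovers the missing control by tilting the multiplier. Inequality \eqref{eq:td} in its proof is the on-policy contraction of \cite{tvr}, in the discounted form used in \cite{fqe}.

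\begin{lemma}\label{lem:growth}
Let $\lambda\ge\mu$ and let $(\tilde V,\tilde x)$ solve the subproblem $(y,\lambda)$. Suppose that $\tilde V,\tilde x,\hat V,\hat x$ are bounded by $R$ in absolute value, and that $q(s,a)$ is bounded by $2R/\mu$. Put
\[
u=\tilde x-\hat x,\qquad g=\hat V-\tilde V,\qquad b=\hat x-y-\lambda q,\qquad \|g\|_*^2=\ip{\tilde x}{g^2}.
\]
For $0\le\tau\le\tau_0:=\min\{1,\mu(1-\sqrt\gamma)\}/(4R)$, define
\begin{equation}\label{eq:psi}
x=\tilde x\,(1-\tau g),\qquad\psi=\ell(\hat V,x)-\ell(\tilde V,\hat x)-q\,(x-\hat x).
\end{equation}
Then
\[
\PP\psi\ge\frac{\|u\|_w^2}{4\lambda}-\frac{\|b\|_w^2}{\lambda}+\frac{\tau(1-\sqrt\gamma)}2\|g\|_*^2,\qquad
\PP\psi^2\le O(R^2)\big(\|u\|_w^2+\|g\|_*^2\big).
\]
\end{lemma}
\begin{proof}
The constraint in \eqref{eq:dual} with $V=g^2$ gives
\begin{equation}\label{eq:flow}
\PP[g(s_0)^2]+\gamma\,\PP[\tilde x\,g(s')^2]=\|g\|_*^2 .
\end{equation}
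By the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{eq:td}
-\ip{\tilde xg}{Ag}=\|g\|_*^2-\gamma\,\PP[\tilde x\,g(s)g(s')]\ge(1-\sqrt\gamma)\|g\|_*^2 .
\end{equation}
Since $|\tau g|\le1/2$, we have $0\le x\le2\tilde x$. Expanding \eqref{eq:psi}, we obtain
\begin{equation}\label{eq:expand}
\psi=g(s_0)+x\,Dg+(u-\tau\tilde xg)(r+D\tilde V-q)+\bar h[\hat x]_- .
\end{equation}
Let $e=r+A\tilde V-q$. Using $\rho_0(g)+\ip{\tilde x}{Ag}=0$, we get
\begin{equation}\label{eq:mean}
\PP\psi=\PP\big[ue+\bar h[\hat x]_-\big]-\tau\ip{\tilde xg}{Ag}-\tau\ip{\tilde xg}{e}.
\end{equation}
Condition \eqref{eq:kkt} reads $e=(u+b)/\lambda-\tilde h$. We claim that
\begin{equation}\label{eq:point}
ue+\bar h[\hat x]_-\ge(u^2-b^2)/(2\lambda)
\end{equation}
at every $(s,a)$. If $\hat x\tilde h\ge0$, this follows from $ue=u(u+b)/\lambda+\hat x\tilde h$. Otherwise $\hat x<0<\tilde h$, so that $\tilde x=0$ and $u=[\hat x]_-\le R$. In that case, the choice of $\bar h$ gives $e+\bar h\ge R/\mu\ge u/\lambda$, and \eqref{eq:point} holds again.

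Next, $\tilde xe=\tilde x(u+b)/\lambda$ and $\|\tilde xg\|_w^2\le R\|g\|_*^2$. Hence
\[
\tau|\ip{\tilde xg}{e}|\le\frac{\|u+b\|_w^2}{8\lambda}+\frac{2\tau^2R}{\lambda}\|g\|_*^2
\le\frac{\|u\|_w^2+\|b\|_w^2}{4\lambda}+\frac{\tau(1-\sqrt\gamma)}2\|g\|_*^2 .
\]
Inserting this, \eqref{eq:td} and \eqref{eq:point} into \eqref{eq:mean} proves the first estimate.

For the second, we bound the four terms of \eqref{eq:expand}. By \eqref{eq:flow} and $x^2\le4R\tilde x$, we have $\PP[g(s_0)^2]\le\|g\|_*^2$ and $\PP[(xDg)^2]\le16R\|g\|_*^2$. For the other two terms, we use $|r+D\tilde V-q|\le\bar h=O(R)$, $\|\tau\tilde xg\|_w\le\|g\|_*$ and $[\hat x]_-\le|u|$.
\end{proof}

\subsection{Convergence rates under neural tangent kernel}
To apply Lemma \ref{lem:growth}, the tilted multiplier must stay in $\cB^x$. This follows from the description of $\cH$ below, which is a consequence of known results.

\begin{lemma}\label{lem:sob}
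The space $\cH$ equals the Sobolev space $H^{(d+1)/2}(\mathbb B)$, with equivalent norms. Consequently, $\|fg\|_\cH\le C_d\|f\|_\cH\|g\|_\cH$. Moreover, the logarithm of the $\delta$-covering number of its unit ball in the supremum norm is at most $C_d\delta^{-2p}$, where $p=d/(d+1)$.
\end{lemma}
\begin{proof}
The hemispherical transform is $Uv(z)=\int_{\mathbb S^d}v(\omega)1_{\{\omega^Tz>0\}}\,d\omega$. It multiplies spherical harmonics of degree $j$ by a number that is zero for even $j\ge2$, and whose modulus is of exact order $j^{-(d+1)/2}$ for odd $j$ \cite{bach1,rubin}. Thus $U$ is bounded from $L^2(\mathbb S^d)$ to $H^{(d+1)/2}(\mathbb S^d)$, and it is an isomorphism between the odd subspaces.

In \eqref{eq:H}, we may replace $v$ by its conditional mean given $\omega/\|\omega\|$. Then $f(s)=\sum_j\bar s_j\,Uv_j(\bar s/\|\bar s\|)$. The map $s\mapsto\bar s/\|\bar s\|$ is a diffeomorphism from $\mathbb R^d$ onto the open upper hemisphere, so $\cH$ embeds in $H^{(d+1)/2}(\mathbb B)$. Conversely, extend $f\in H^{(d+1)/2}(\mathbb B)$ to a function supported in $2\mathbb B$, transport it to the hemisphere, and extend it to an odd function $\check f$. Then $v_{d+1}=\sqrt2\,U^{-1}\check f$ and $v_j=0$ for $j\le d$ represent $f$, and each of these operations is bounded.

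Since $(d+1)/2>d/2$, the last two claims are the algebra property \cite{strichartz} and the entropy bound \cite{birman} for Sobolev spaces.
\end{proof}

The next lemma compares the network, its linearization and $\cH$. The first part adapts the local linearization of \cite{liu}, with the scale $\kappa$ used as in \cite{chizat}. The second part follows the operator approach to random features in \cite{bach2}.

\begin{lemma}\label{lem:width}
\textup{(i)} Let $\chi(s)=\sup_{\|\vartheta\|\le R}\|\nabla f_\vartheta(s)-\nabla f_0(s)\|$. Then $\chi\le1$, $|f_\vartheta-f^0_\vartheta|\le R\chi$ for $\|\vartheta\|\le R$, and $\E\chi(s)\le\sqrt2\,(R^2/(\kappa^2m))^{1/6}$.

\textup{(ii)} Let $\nu$ be a distribution on $\cS$ that is independent of the initialization. Let $\varrho$ be the Hausdorff distance in $L^2(\nu)$ between $\{f^0_\vartheta:\|\vartheta\|\le1\}$ and the unit ball of $\cH$. Then $\varrho\le1$ and $\E\varrho=O(\sqrt{\log m/m})$.
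\end{lemma}
\begin{proof}
(i) Neuron $i$ changes its activation only if $|\omega_i^T\bar s|\le\delta\|\bar s\|$ or $\|\vartheta_i\|>\kappa\delta$, for any $\delta>0$. The first event has probability at most $\delta$, and the second occurs for at most $R^2/(\kappa\delta)^2$ indices. Each change contributes at most $1/m$ to the squared gradient difference. Hence $\chi\le1$ and $\E\chi(s)^2\le\delta+R^2/(m\kappa^2\delta^2)$, and we take $\delta^3=R^2/(\kappa^2m)$. The bound on $f_\vartheta-f^0_\vartheta$ follows by integrating along the segment from $0$ to $\vartheta$.

(ii) Both sets contain $0$ and lie in the unit ball of $L^2(\nu)$, so $\varrho\le1$. Let $X_i$ be the operator on $L^2(\nu)$ with kernel $\bar s^T\bar s'1_{\{\omega_i^T\bar s>0\}}1_{\{\omega_i^T\bar s'>0\}}$. It is positive semidefinite with trace at most one. Put $\Sigma=\E X_i$ and $\Sigma_m=\frac2m\sum_{i\le m/2}X_i$. Comparing the support functions of the two convex sets gives
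\[
\varrho=\sup_{\|u\|_\nu=1}\big|\ip{u}{\Sigma_mu}_\nu^{1/2}-\ip{u}{\Sigma u}_\nu^{1/2}\big| .
\]
We use the intrinsic Bernstein inequality \cite[Theorem 7.3.1]{tropp}. If $Z_i$ are independent, centered and symmetric, $\|Z_i\|\le L$, $\sum\E Z_i^2\preceq Q$ and $v=\|Q\|$, then
\[
\Pr\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le\frac{8\operatorname{tr}Q}{v}\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big)\qquad\text{for }t\ge\sqrt v+L/3 .
\]
Let $\delta_0=16\log m/m$, which we may assume is at most one. For $\delta\in[\delta_0,1]$, take $Z_i=\frac2m(\Sigma+\delta)^{-1/2}(X_i-\Sigma)(\Sigma+\delta)^{-1/2}$ and $L=2/(m\delta)$. Then $\sum\E Z_i^2\preceq L\,\Sigma(\Sigma+\delta)^{-1}$. Raising the top eigenvalue of this bound to $L$ gives $Q$ with $v=L$ and $\operatorname{tr}Q/v\le2/\delta$. Choose $t=\sqrt{\delta_0/\delta}=\sqrt{8v\log m}\le1$. With probability at least $1-16\delta^{-1}m^{-3}$, all unit vectors $u$ satisfy
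\[
|\ip{u}{(\Sigma_m-\Sigma)u}_\nu|\le\sqrt{\delta_0/\delta}\,\big(\ip u{\Sigma u}_\nu+\delta\big).
\]
With probability $1-O(m^{-2})$, this holds for all $\delta=2^j\delta_0\le1$, $j\ge0$. Given $u$, use the largest such $\delta$ not exceeding $\max\{\delta_0,\ip u{\Sigma u}_\nu\}$. It yields $\varrho\le3\sqrt{\delta_0}$, and the claim follows.
\end{proof}

We collect the optimization and width errors in
\begin{equation}\label{eq:E}
\cE=T^{-1/2}+\sqrt{\log m/m}+\big(R^2/(\kappa^2m)\big)^{1/6},
\end{equation}
and introduce two sets of pairs,
\[
\cC_0=(\cF^V\times\cF^x)\cup(\cB^V\times\cB^x),\qquad\cC_1=\cB^V\times\tfrac12\cB^x .
\]
The following lemma shows that the output of the algorithm is close to an approximate empirical saddle point in the kernel space. Its first step is the standard analysis of stochastic descent-ascent \cite{nemirovski}, which was applied to wide networks in \cite{liao}.

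\begin{lemma}\label{lem:alg}
There are random $\hat V\in\cB^V$, $\hat x\in\cB^x$, $q\in\frac2\mu\cB^x$ and $\hat\epsilon\ge0$ such that
\begin{equation}\label{eq:vi}
\PP_N\big[\ell(\hat V,x)-\ell(V,\hat x)-q\,(x-\hat x)\big]\le\hat\epsilon\qquad\text{for all }(V,x)\in\cC_0,
\end{equation}
and
\[
\E\hat\epsilon+\E\|x_{\theta^K}-\hat x\|_w^2=O(R^2\cE),\qquad\E\,\PP_Nq^2=O\big(R^2((\sigma K)^{-2}+\cE)\big).
\]
If $K=1$, then $q=\hat x/\sigma$.
\end{lemma}
\begin{proof}
Fix an outer iteration $k$. Since $\|G_t\|=O(R)$, the projected steps give $\frac1T\sum_tG_t^T(\zeta_t-\zeta)\le O(R^2T^{-1/2})$ for all $\zeta\in\Xi$. Let $\bar G_t$ be the average of \eqref{eq:grad} over $\mathcal D$ at $\zeta_t$. The vectors $M_t=\bar G_t-G_t$ are martingale differences of norm $O(R)$, and
\begin{equation}\label{eq:regret}
\sup_{\zeta\in\Xi}\frac1T\sum_t\bar G_t^T(\zeta_t-\zeta)\le O(R^2T^{-1/2})+\frac1T\Big|\sum_tM_t^T\zeta_t\Big|+\frac{2R}T\Big\|\sum_tM_t\Big\| .
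\end{equation}
By orthogonality of the increments, the right side has mean $O(R^2T^{-1/2})$.

Let $(V_t,x_t)$, $(V^k,x^k)$ and $(V,x)$ be the linearized functions with parameters $\zeta_t$, $\zeta^k$ and $\zeta$. For one tuple, consider $G^T(\zeta_t-\zeta)$ with $G$ evaluated at $\zeta_t$. Replace all network values and gradients by their linearizations, but keep $h$. By Lemma \ref{lem:width}(i), the change is at most $O(R^2)\bar\chi$, where $\bar\chi=\chi(s_0)+\chi(s)+\chi(s')$. The result is
\[
(V_t-V)(s_0)+x_t\,D(V_t-V)+(x-x_t)\big(h+r+DV_t-\sigma^{-1}(x_t-x^{k-1})\big).
\]
We have $xh\ge-\bar h[x]_-$ and $-x_{\theta_t}h=\bar h[x_{\theta_t}]_-$. The latter implies $-x_th\ge\bar h[x_t]_--2\bar hR\chi(s)$. Therefore
\[
\bar G_t^T(\zeta_t-\zeta)\ge\PP_N\big[\ell(V_t,x)-\ell(V,x_t)-\sigma^{-1}(x_t-x^{k-1})(x-x_t)\big]-O(R^2)\,\PP_N\bar\chi .
\]
The expression in brackets is convex in $(V_t,x_t)$. Averaging over $t$ and using \eqref{eq:regret}, we obtain
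\begin{equation}\label{eq:vik}
\PP_N\big[\ell(V^k,x)-\ell(V,x^k)-\sigma^{-1}(x^k-x^{k-1})(x-x^k)\big]\le\epsilon_k\qquad\text{on }\cF^V\times\cF^x,
\end{equation}
where $\epsilon_k\ge0$ and $\E\epsilon_k=O(R^2\cE)$. Thus \eqref{eq:ppa} holds for $F(x)=\min_{V\in\cF^V}\PP_N\ell(V,x)$, and Lemma \ref{lem:outer} gives
\begin{equation}\label{eq:step}
\sigma^{-2}\,\E\,\PP_N(x^K-x^{K-1})^2=O\big(R^2((\sigma K)^{-2}+\cE)\big).
\end{equation}

Now let $\nu$ be the average of the state marginal of $w$ and the empirical distributions of $s_0$, $s$ and $s'$. Apply Lemma \ref{lem:width}(ii), for multipliers to each action after rescaling. Every member of $\cF^V$ or $\cF^x$ has a counterpart in $\cB^V$ or $\cB^x$, and conversely, within $2R\varrho$ in $L^2(w)$ and in the empirical $L^2$ norms. Let $\hat V,\hat x,\hat y$ be counterparts of $V^K,x^K,x^{K-1}$, with $\hat y=0$ if $K=1$, and set $q=(\hat x-\hat y)/\sigma$. The expression in \eqref{eq:vik} is $O(R)$-Lipschitz in each function value. Hence \eqref{eq:vi} holds with $\hat\epsilon=\epsilon_K+O(R^2)\varrho$. The remaining estimates follow from \eqref{eq:step}, from $\|x_{\theta^K}-\hat x\|_w\le R\|\chi\|_w+2R\varrho$, and from $\chi,\varrho\le1$.
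\end{proof}

We next bound the sampling error uniformly, since the subproblem of interest depends on the data. Let $\cG_1$ consist of the functions
\[
\ell(V_1,x_1)-\ell(V_2,x_2)-q\,(x_1-x_2)\quad\text{and}\quad q^2,\qquad V_j\in\cB^V,\ x_j\in\cB^x,\ q\in\tfrac2\mu\cB^x .
\]
Define $\cG_0$ in the same way, also allowing $V_j\in\cF^V$ and $x_j\in\cF^x$. Put
\[
W_0=\sup_{\psi\in\cG_0}|(\PP-\PP_N)\psi|,\qquad W_1(\alpha)=\sup_{\psi\in\cG_1}\big\{|(\PP-\PP_N)\psi|-\alpha\,\PP\psi^2\big\}\ge0 .
\]

\begin{lemma}\label{lem:sample}
We have $\E W_0=O(R^2N^{-1/2})$, and $\E W_1(\alpha)\le C\alpha\,(\alpha^2N)^{-(d+1)/(2d+1)}$ for $0<\alpha\le1$.
\end{lemma}
\begin{proof}
Condition on the initialization. Apart from the terms $\bar h[x_j]_-$, each $\psi\in\cG_0$ is a linear functional, of norm $O(R^2)$, of one Hilbert-valued feature $\Phi$ of the tuple with $\|\Phi\|=O(1)$. Indeed, we can take the direct sum of the finite- and infinite-width features, their multiples by $r$, and their pairwise tensor products. Since $\E\|(\PP-\PP_N)\Phi\|=O(N^{-1/2})$, this part contributes $O(R^2N^{-1/2})$. Symmetrization and the contraction inequality \cite[Theorem 4.12]{lt} give the same bound for $\bar h[x_j]_-$.

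The second claim is a peeling argument. The class $\cG_1$ is bounded by a constant $M$. Its members are Lipschitz, in the supremum norm, in at most $2+3|\cA|$ functions from balls of $\cH$. By Lemma \ref{lem:sob}, its bracketing integral satisfies
\[
J(\delta):=\int_0^\delta\sqrt{1+\log N_{[\,]}(t,\cG_1,L^2(\PP))}\,dt\le C\delta^{1-p},\qquad\delta\le2M .
\]
Let $Z(\delta)$ be the supremum of $|(\PP-\PP_N)\psi|$ over $\psi\in\cG_1$ with $\PP\psi^2<\delta^2$. By \cite[Lemma 3.4.2]{vw} and \cite[Theorem 6.20]{lt}, respectively,
\[
\E Z(\delta)\le C\Big(\frac{J(\delta)}{\sqrt N}+\frac{MJ(\delta)^2}{\delta^2N}\Big),\qquad(\E Z(\delta)^2)^{1/2}\le C\Big(\E Z(\delta)+\frac MN\Big).
\]
Since $Z(\delta)=Z(2M)$ for $\delta\ge2M$, it follows that for all $\delta>0$,
\[
(\E Z(\delta)^2)^{1/2}\le C\big(N^{-1/2}\delta^{1-p}+N^{-1}\delta^{-2p}+N^{-1}\big).
\]
Let $\delta_0^2=(\alpha^2N)^{-1/(1+p)}$. At $\delta=\delta_0$, each of the three terms in parentheses is at most $\alpha\delta_0^2$. Hence $(\E Z(2^j\delta_0)^2)^{1/2}\le C\alpha\delta_0^2\,2^{j(1-p)}$ for $j\ge0$. Consequently,
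\[
Y:=\sup_{\psi\in\cG_1}\frac{|(\PP-\PP_N)\psi|}{(\PP\psi^2)^{1/2}+\delta_0}\le\sum_{j\ge0}\frac{Z(2^j\delta_0)}{2^{j-1}\delta_0}
\]
satisfies $(\E Y^2)^{1/2}\le C\alpha\delta_0$. As $W_1(\alpha)\le Y\delta_0+Y^2/(4\alpha)$, we get $\E W_1(\alpha)\le C\alpha\delta_0^2$. It remains to note that $1/(1+p)=(d+1)/(2d+1)$.
\end{proof}

The preceding lemmas bound the distance from $\hat x$ to any realizable subproblem solution.

\begin{lemma}\label{lem:err}
Let $\hat x,q,\hat\epsilon$ be as in Lemma \ref{lem:alg}, let $\lambda\ge\mu$ and $i\in\{0,1\}$. Write $W_1=W_1(c/\lambda)$, where $c\in(0,\mu]$ is a sufficiently small constant. Then, simultaneously for all $y$ and all solutions $(\tilde V,\tilde x)\in\cC_i$ of the subproblem $(y,\lambda)$,
\[
\|\hat x-\tilde x\|_w^2\le8\|\hat x-y-\lambda q\|_w^2+8\lambda(\hat\epsilon+W_i).
\]
\end{lemma}
\begin{proof}
We use the notation of Lemma \ref{lem:growth}. For $i=0$, take $\tau=0$. Then \eqref{eq:vi} gives $\PP\psi\le\hat\epsilon+W_0$, and the first estimate of Lemma \ref{lem:growth} proves the claim.

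For $i=1$, take $\tau=\min\{\tau_0,1/(2RC_d)\}$. Since $\|g\|_\cH\le2R$, Lemma \ref{lem:sob} gives
\[
\|\tilde x(1-\tau g)\|_\cH\le(1+2\tau RC_d)\|\tilde x\|_\cH\le R_x .
\]
Thus $(\tilde V,x)$ is admissible in \eqref{eq:vi} and $\psi\in\cG_1$. It follows that $\PP\psi\le\hat\epsilon+W_1+(c/\lambda)\PP\psi^2$. For small $c$, the second estimate of Lemma \ref{lem:growth} and $\lambda\ge\mu$ imply
\[
\frac c\lambda\,\PP\psi^2\le\frac{\|u\|_w^2}{8\lambda}+\frac{\tau(1-\sqrt\gamma)}2\|g\|_*^2 .
\]
Comparing with the first estimate of that lemma finishes the proof.
\end{proof}

Let $\cY_i$ be the set of centers $y$ for which the subproblem $(y,\mu)$ has a solution in $\cC_i$, and define the realizability error
\[
\Lambda_i=\E\,\dist(x_{\theta^K},\cY_i)^2,\qquad i=0,1 .
\]
The counterpart of \cite[Assumption 1(i)]{li} for Algorithm \ref{alg} is that the subproblem centered at every $x_{\theta^k}$ has a solution in $\cF^V\times\cF^x$. The single case $k=K$ already gives $\Lambda_0=0$. We can now state the main theorem.

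\begin{theorem}\label{thm:main}
Let $\sigma\ge\mu$, and let $\cE$ be given by \eqref{eq:E}. The last iterate of Algorithm \ref{alg} satisfies
\begin{align*}
\textup{(i)}\quad&\E\,\Res(x_{\theta^K})^2=O\Big(R^2\big(N^{-1/2}+(\sigma K)^{-2}+\cE\big)+\Lambda_0\Big),\\
\textup{(ii)}\quad&\E\,\Res(x_{\theta^K})^2\le C\Big(N^{-\frac{d+1}{2d+1}}+(\sigma K)^{-2}+\cE+\Lambda_1\Big).
\end{align*}
The term $\Lambda_i$ can be dropped if $x_{\theta^K}\in\cY_i$ almost surely, or if $\cB^x\subset\cY_i$.
\end{theorem}
\begin{proof}
Let $y\in\cY_i$ and $\tilde x=\cT_\mu y$. Since $\cT_\mu$ is nonexpansive, $\Res(\hat x)\le\|\hat x-\tilde x\|_w+\|\hat x-y\|_w$. Applying Lemma \ref{lem:err} with $\lambda=\mu$ and taking the infimum over $y$, we obtain
\[
\Res(\hat x)^2=O\big(\dist(\hat x,\cY_i)^2+\|q\|_w^2+\hat\epsilon+W_i\big).
\]
We also have $\|q\|_w^2\le2\PP_Nq^2+2W_i$. This is clear for $i=0$. For $i=1$, it follows from
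\[
\PP q^2\le\PP_Nq^2+W_1+(c/\mu)\PP q^4,\qquad\PP q^4\le(2R/\mu)^2\PP q^2,
\]
after decreasing $c$ if necessary. Both $\Res$ and $\dist(\cdot,\cY_i)$ are $1$-Lipschitz. Therefore
\[
\Res(x_{\theta^K})^2=O\big(\dist(x_{\theta^K},\cY_i)^2+\|x_{\theta^K}-\hat x\|_w^2+\PP_Nq^2+\hat\epsilon+W_i\big).
\]
Taking expectations and using Lemmas \ref{lem:alg} and \ref{lem:sample} proves (i) and (ii). If $\cB^x\subset\cY_i$, then $\hat x\in\cY_i$, so that $\Lambda_i=O(R^2\cE)$.
\end{proof}

For $\sigma=\mu$ and fixed $\kappa$ and $R$, part (i) is the bound announced in the introduction. With $K=1$, $\sigma=\mu T^{1/4}$ and $\kappa=m$, the terms $(\sigma K)^{-2}+\cE$ are of order $T^{-1/2}+\sqrt{\log m/m}$.

\begin{remark}
Every finite MDP satisfies $\cB^x\subset\cY_1\subset\cY_0$ for some instance-dependent radii. Indeed, every function on $\cS$ extends to $\cH$ and $\Omega$ is bounded, so $\Omega\subset\frac12\cB^x$ for large $R_x$. For $y\in\cB^x$, \eqref{eq:proj} shows that $\tilde x=\cT_\mu y$ solves \eqref{eq:dual} for the reward $r-(\tilde x-y)/\mu$. The optimal value function for this reward satisfies \eqref{eq:kkt} and is bounded by $(1+2R_x/\mu)/(1-\gamma)$. Hence it lies in $\cB^V$ for large $R_V$.
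\end{remark}

\begin{remark}
The residual controls the return. Let $x^*$ solve \eqref{eq:dual} and let $\tilde x=\cT_\mu x$. By \eqref{eq:proj}, $\mu\ip r{x^*-\tilde x}\le\Res(x)\|x^*-x\|_w$. As in \cite{zhan}, the performance difference identity gives $\eta(\pi_{\tilde x})-\eta(\pi_x)\le\frac2{1-\gamma}\|\tilde x-[x]_+\|_w$. Thus
\[
\eta(\pi_{x^*})-\eta(\pi_x)\le\Big(\frac{\|x^*-x\|_w}\mu+\frac2{1-\gamma}\Big)\Res(x).
\]
\end{remark}

The next theorem assumes only that one deterministic pair of functions is realizable. It involves neither the trajectory of the algorithm nor a closure condition. Let $x_\sigma=\cT_\sigma0$, which maximizes $\ip rx-\frac1{2\sigma}\|x\|_w^2$ over $\Omega$.

\begin{theorem}\label{thm:one}
Suppose that $\sigma\ge\mu$ and that the subproblem $(0,\sigma)$ has a solution in $\cC_1$. Then Algorithm \ref{alg} with $K=1$ satisfies
\[
\E\|x_{\theta^1}-x_\sigma\|_w^2\le C\Big((\sigma^2/N)^{\frac{d+1}{2d+1}}+\sigma\cE\Big).
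\]
The same bound holds for $\E\,\Res(x_{\theta^1})^2$ after adding $C\sigma^{-2}$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:err} with $i=1$, $y=0$ and $\lambda=\sigma$. Since $q=\hat x/\sigma$, it gives $\|\hat x-x_\sigma\|_w^2\le8\sigma(\hat\epsilon+W_1(c/\sigma))$. Lemmas \ref{lem:alg} and \ref{lem:sample} yield the first claim. By \eqref{eq:kkt}, $x_\sigma=\cT_\mu((1-\mu/\sigma)x_\sigma)$. Hence $\Res(x_\sigma)\le\mu R/\sigma$, which gives the second claim.
\end{proof}

\subsection{Optimality of the rates}
We finally show that both sampling terms of Theorem \ref{thm:main} are sharp, even with a single action. The proof reduces the problem to density estimation and uses Assouad's method \cite{tsybakov}.

\begin{theorem}\label{thm:lower}
Let $R_x=8/(1-\gamma)$ and $R_V=36/(\mu(1-\gamma)^2)$. Let $\mathcal M_d$ be the set of instances with states in $\mathbb B\subset\mathbb R^d$, one action and $\cB^x\subset\cY_1$. Every estimator $\check x$ that is given $\mathcal D$, $\cS$, $w$, $\rho_0$ and $r$ satisfies
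\[
\sup_{\mathcal M_d}\E\,\Res(\check x)^2\ge c_d\,\gamma^2N^{-\frac{d+1}{2d+1}},
\]
where $c_d>0$ depends only on $d$. For $d=2\lceil\sqrt N\rceil$, the supremum is at least $\gamma^2N^{-1/2}/288$.
\end{theorem}
\begin{proof}
Take $2J$ states $s_1^\pm,\dots,s_J^\pm$, let $w=\rho_0$ be uniform, and let $r=0$. For $\iota\in\{-1,1\}^J$ and $0<\Delta\le1/2$, put
\[
g_\iota(s_j^\pm)=\pm\Delta\iota_j,\qquad P_\iota(s'|s)=w(s')(1+g_\iota(s')).
\]
Then $\Omega$ contains only $x_\iota=(1+\gamma g_\iota)/(1-\gamma)$, and $\Res(x)=\|x-x_\iota\|_w$. Suppose for now that
\begin{equation}\label{eq:need}
\text{each $g_\iota$ has an extension with }\|g_\iota\|_\cH\le1,\qquad\text{and}\qquad N\Delta^2\le J/16 .
\end{equation}

We first check that these instances belong to $\mathcal M_d$. A constant $v$ in \eqref{eq:H} shows that the function $s\mapsto z^T\bar s$ has norm at most $2\|z\|$. In particular, $\|1\|_\cH\le3$ and $\|x_\iota\|_\cH\le R_x/2$. For $y\in\cB^x$, let $u=(y-x_\iota)/\mu$ and $\tilde V=u+\frac\gamma{1-\gamma}P_\iota u$, where $P_\iota u$ is a constant of modulus at most $\|u\|_\cH$. Then $A\tilde V=-u$, so \eqref{eq:kkt} holds with $\tilde x=x_\iota$ and $\tilde h=0$. Moreover, $\|\tilde V\|_\cH\le3\|u\|_\cH/(1-\gamma)\le R_V$.

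Now draw $\iota$ uniformly. If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the corresponding buffers is at most $8N\Delta^2/J\le1/2$. By Pinsker's inequality, the sign of $\check x(s_j^+)-1/(1-\gamma)$ differs from $\iota_j$ with probability at least $1/4$. Each such error contributes at least $\gamma^2\Delta^2/(2J)$ to $\|\check x-x_\iota\|_w^2$. The average risk is therefore at least $\gamma^2\Delta^2/8$.

It remains to satisfy \eqref{eq:need}. For fixed $d$, let $n=2\lceil N^{1/(2d+1)}\rceil$, and take the $2J=n^d$ points of $\{1,\dots,n\}^d/(n\sqrt d)$ as states. Extend $g_\iota$ by rescaled copies of a smooth bump with disjoint supports. Then $\|g_\iota\|_{H^k(\mathbb R^d)}\le C_d\Delta n^k$ for $k=0$ and $k=d+1$. The Cauchy--Schwarz inequality in the Fourier domain gives the same bound for $k=(d+1)/2$. By Lemma \ref{lem:sob}, \eqref{eq:need} holds when $\Delta$ is a sufficiently small $d$-dependent multiple of $n^{-(d+1)/2}$. This proves the first claim.

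For $d=2J=2\lceil\sqrt N\rceil$, take the coordinate vectors as states and extend $g_\iota$ linearly. Then $\|g_\iota\|_\cH\le3\Delta\sqrt d$, so \eqref{eq:need} holds with $\Delta=1/(3\sqrt d)$. Since $d\le4\sqrt N$, the second claim follows.
\end{proof}

A method with $n$ single-transition steps sees at most $n$ transitions. The second bound therefore shows that $\delta^{-2}$ steps are necessary, up to a constant, for a dimension-free squared residual $\delta$. Taking $u=-x_\iota/\sigma$ in the proof shows that the same instances satisfy the assumption of Theorem \ref{thm:one}. Hence the exponent of $N$ in that theorem is also optimal for each fixed $\sigma$.

\section{Conclusion}\label{sec:end}
A stochastic augmented Lagrangian method with two-layer networks attains the minimax rate for the proximal residual of the MDP linear program, both in fixed dimension and uniformly in the dimension. It uses one next state per sample, and its inner errors do not accumulate over the outer iterations. We do not claim that the dependence on the width and the horizon, or the dependence on $\sigma$ in Theorem \ref{thm:one}, is optimal. The analysis also leaves open the case of a buffer that is collected adaptively.

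\end{document}
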